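# Optimal Trade-offs between Storage and Bayesian Generalization in Large Tree Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider tree machines with $K\gg1$ hidden units, an arbitrary Boolean decoder and random binary patterns, the number of weights being sent to infinity first. We prove that a Gibbs generalization error of at most $(c+o(1))/\alpha$ for $\alpha\le K$ limits the storage capacity to $(2+o(1))\sqrt{c\ln K}$. A Bayesian entropy of at most $D\ln\alpha+O(1)$ for $1\le\alpha\le K$ limits it to $(2D+o(1))\ln\ln K$. Explicit decoders attain these bounds for every $c\ge2\Gamma\approx1.25$ and every $D\ge1$, which includes the values predicted for the committee machine.

## I. Introduction

Monasson and Zecchina [1,2] studied the large tree committee machine by the replica method and predicted that storage and generalization decouple in it. With $\alpha$ the number of patterns per weight, they found a divergent capacity $\alpha_c\simeq\frac{16}{\pi}\sqrt{\ln K}$. Their generalization error and Bayesian entropy, in contrast, do not depend on $K$ (see also [3]):
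$$e_g\simeq \frac{2\Gamma}{\alpha},\qquad S_G\simeq2\ln\alpha\qquad(1\ll\alpha\ll K),\tag{1}$$
where $\Gamma\approx0.62$. The parity machine is predicted to behave in the opposite way: it stores $\log_2K$ patterns per weight but does not generalize below that load [4,5]. Here we leave the decoder free and determine rigorously how much a tree machine can store while generalizing as fast as in (1), up to $\alpha=K$.

The answer depends on which half of (1) is imposed. To leading order, the largest capacity compatible with the error is
$$2\sqrt{2\Gamma\ln K}\approx2.24\sqrt{\ln K},$$
and the largest compatible with the entropy is $4\ln\ln K$. A capacity of order $\sqrt{\ln K}$ can therefore coexist with the error $2\Gamma/\alpha$, and no decoder improves on this order. However, no decoder combines that error with the prefactor $16/\pi\approx5.09$, or that order with the entropy in (1). The predictions of [1] are thus not mutually consistent. Our extremal decoders differ from majority, for which the capacity formula of [1] fails.

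The method describes a decoder by the precision with which its weights must be known in order to predict its output to a given accuracy. A fast learning curve bounds this precision at every scale, and storage is bounded by adding up the contributions of the scales. The extremal decoders contain a hierarchy of rare exceptions, each sensitive to finer digits of the weights than the one before. A student can ignore an exception until it has seen enough instances of it, whereas in the storage problem all exceptions are used at once.

The rigorous capacity bounds that we know of are the decoder-independent $O(\ln K)$ bound of Mitchison and Durbin [6] and Stojnic's improvements for committee machines with Gaussian patterns [7]. They make no use of the learning curve, and the $\sqrt{\ln K}$ law is still quoted as the expected behaviour [7,8]. On the statistical side, Haussler, Kearns and Schapire [9] related errors to information gains, and Haussler and Opper [10] related Bayesian entropy to metric entropy. Lemmas 1 and 2 below adapt their arguments. The closest result to our upper bound is that of Bshouty, Li and Long [11]. They control consistent learners through both a metric dimension and the VC dimension, and the square root of a logarithm already occurs there. To our knowledge, the two trade-offs and the machines attaining them are new.

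Sec. II defines the model and states the theorems. Sec. III proves the upper bounds. Sec. IV constructs the decoders and bounds their capacity from below. Their Bayesian entropy is treated in Sec. V and their generalization error in Sec. VI.

## II. The Noise Sensitivity Approach

A tree machine has $K$ hidden units with weights $J_\ell\in\mathbb R^n$, so $N=Kn$ weights in all. A pattern consists of independent uniform inputs $\xi_\ell\in\{\pm1\}^n$. The hidden states are $\tau_\ell=\operatorname{sign}(J_\ell\cdot\xi_\ell)$, and the output is $\sigma=f(\tau)$ for a fixed *decoder* $f:\{\pm1\}^K\to\{\pm1\}$. We only use *generic* weights, which are orthogonal to no point of $\{\pm1\}^n$. The Gardner volume $V_G$ is then positive exactly when some machine reproduces the training set.

There are $P=\alpha N$ patterns, and we omit the rounding of sample sizes. The limit $n\to\infty$ is taken first, at fixed $K$ and $\alpha$. The symbols $o_n(1)$ and "whp" (with probability tending to one) refer to it. The symbols $o(1)$ and $O(1)$ refer to the subsequent limit $K\to\infty$ and are uniform in $\alpha$. Throughout, $K$ is large and
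$$\lambda=\ln K .$$

In the storage problem the outputs are independent fair signs. We write $\alpha_c\le a$ if $V_G=0$ whp for every $\alpha>a$, and $\alpha_c\ge a$ if $V_G>0$ whp for every $\alpha<a$.

In the Bayesian problem the outputs come from a teacher with the same decoder, whose weight vectors are independent and uniform on the unit sphere. Let $p$ be the posterior probability, after $P$ examples, that a new input has output $+1$. A Gibbs student, drawn from the posterior, errs with probability $\mathcal E(P)=2\,\mathbb E[p(1-p)]$. This is half the minimal mean squared error for predicting the output, so it is nonincreasing in $P$. Writing $\operatorname{Ent}$ for Shannon entropy, we set
$$e_g(\alpha)=\limsup_{n}\mathcal E(\alpha N),\qquad S_G(\alpha)=\limsup_n\frac1N\operatorname{Ent}(\sigma^1,\dots,\sigma^P\mid\xi^1,\dots,\xi^P).$$
These are the quantities in (1). As in [1], $H$ is the standard Gaussian tail function and $1/\Gamma=-\sqrt\pi\int_{-\infty}^\infty H(u)\ln H(u)\,du$.

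**Theorem 1.** *Fix $c>0$. Every sequence of decoders satisfying*
$$\sup_{0<\alpha\le K}\alpha\,e_g(\alpha)\le c+o(1)\tag{2}$$
*has $\alpha_c\le(2+o(1))\sqrt{c\ln K}$. If $c\ge2\Gamma$, an explicit sequence of unbiased decoders satisfies (2) and has $\alpha_c\ge(2-o(1))\sqrt{c\ln K}$.*

**Theorem 2.** *Fix $D\ge1$. Every sequence of decoders satisfying*
$$S_G(\alpha)\le D\ln\alpha+O(1)\qquad(1\le\alpha\le K)\tag{3}$$
*has $\alpha_c\le(2D+o(1))\ln\ln K$. An explicit sequence of unbiased decoders satisfies (3) and has $\alpha_c\ge(2D-o(1))\ln\ln K$.*

Let $d(J,J')$ be the probability that two machines disagree on a random pattern, and $\delta_\ell$ the probability that their $\ell$-th units disagree. Reversing $\xi_\ell$ reverses both units, so their disagreement is independent of $\tau_\ell$. Hence $d$ is the noise sensitivity of the decoder [12]:
$$d(J,J')=\Delta(\delta)=\frac12\sum_{S}\hat f(S)^2\Big(1-\prod_{\ell\in S}(1-2\delta_\ell)\Big),$$
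where $\hat f(S)$ are the Fourier–Walsh coefficients. The function $\Delta$ is nondecreasing in each variable on $[0,\frac12]^K$. It does not increase when every $\delta_\ell$ is replaced by $\min(\delta_\ell,1-\delta_\ell)$. Changing the units one at a time gives
$$\Delta(\delta)\le\sum_\ell I_\ell\,\delta_\ell,\tag{4}$$
where the *influence* $I_\ell$ is the probability that flipping $\tau_\ell$ changes $f$.

The precision per weight needed for an accuracy $\epsilon\le1$ is
$$R(\epsilon)=\min\Big\{\frac1K\sum_\ell\ln\frac1{\delta_\ell}:\ \delta\in(0,\tfrac12]^K,\ \Delta(\delta)\le\epsilon\Big\}.$$
By (4), $\ln2\le R(\epsilon)\le\ln(K/\epsilon)$.

We write $h$ for the binary entropy and $\operatorname{kl}$ for the binary relative entropy, and we use five standard facts.

**(a)** A perceptron with $n$ inputs realizes at most $(eP/n)^n$ dichotomies of $P\ge n$ patterns [13].

**(b)** For $0<\delta\le1$ there are at most $e(n+1)(2e/\delta)^n$ generic perceptrons such that every generic perceptron disagrees with one of them with probability at most $\delta$. This is Haussler's packing bound [14].

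**(c)** Let $\mathcal W$ be the set of generic unit vectors with all entries at most $n^{-1/4}$ in modulus. A uniform unit vector lies in $\mathcal W$ whp. Uniformly over $w,w'\in\mathcal W$, the pair $(w\cdot\xi,w'\cdot\xi)$ gives each rectangle its Gaussian probability up to $o_n(1)$. This follows from Lindeberg's theorem along subsequences on which $w\cdot w'$ converges.

Let $\vartheta\in[0,\frac12]$ be the angle between the *lines* through $w$ and $w'$, divided by $\pi$. The two perceptrons then disagree with probability $\vartheta+o_n(1)$ if $w\cdot w'\ge0$, and $1-\vartheta+o_n(1)$ otherwise. For two machines and a set $B$ of units we write $\Theta_B=\sum_{\ell\in B}\vartheta_\ell$. It satisfies the triangle inequality.

**(d)** If independent variables satisfy $\mathbb P(\vartheta_\ell\le y)\le(Ay)^{n-1}$ for all $y>0$, then $\mathbb E(A\vartheta_\ell)^{2-n}\le n$. Markov's inequality gives
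$$\mathbb P(\vartheta_1\cdots\vartheta_k\le y^k)\le n^k(Ay)^{k(n-2)}.$$

**(e)** A single perceptron has $e_g(\alpha)\sim\Gamma/\alpha$ as $\alpha\to\infty$. Indeed, Barbier et al. [15, Theorems 1 and 2] prove that $e_g=\frac1\pi\arccos q$ for almost every $\alpha$, where $q$ maximizes
$$\tfrac q2+\tfrac12\ln(1-q)+2\alpha\,\mathbb E\,(H\ln H)\big(g\sqrt{q/(1-q)}\big),\qquad g\sim N(0,1).$$
Their result covers binary inputs. As $\alpha\to\infty$ the maximizer tends to $1$. There the expression equals $\ln e_g-\alpha e_g/\Gamma$ plus a constant, up to vanishing relative errors in $e_g$. Monotonicity removes the exceptional values of $\alpha$.

## III. Upper Bounds on $\alpha_c$ in the $K\gg1$ Limit

We pass from the error to the entropy, from the entropy to $R$, and from $R$ to the capacity.

**Lemma 1.** *If $e_g(\alpha)\le c/\alpha$ for $\alpha\le K$, then $S_G(\alpha)\le\frac c4\ln^2\alpha+O(1+\ln\alpha)$ for $1\le\alpha\le K$.*

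*Proof.* The function $\phi(y)=y\ln(1/y)+3y$ is concave and increasing on $[0,1]$. For $p\le\frac12$ and $y=p(1-p)$,
$$h(p)\le y\ln(1/p)+p^2\ln(1/p)+p\le\phi(y).$$
The chain rule, Jensen's inequality and the reverse Fatou lemma give $S_G(\alpha)\le\int_0^\alpha\phi(e_g(a)/2)\,da$. The integrand is bounded, and for $a\ge\max(1,c)$ it is at most $\frac c{2a}(\ln a+O(1))$. ∎

**Lemma 2.** *For every decoder, $S_G(\alpha)\ge\min\{\alpha\epsilon,\ R(\epsilon)-\ln\pi\}$.*

*Proof.* Conditioning reduces entropy. At the cost of a factor $1-o_n(1)$, we may therefore take the teacher uniform on $\mathcal W^K$. By Jensen's inequality, the entropy of its outputs is at least
$$-\ln\mathbb E\,(1-d(J,J'))^P,$$
where $J,J'$ are independent such teachers. By (c), $d\ge\Delta(\vartheta)-o_n(1)$. Pairs with $\Delta(\vartheta)>\epsilon$ thus contribute at most $e^{-P(\epsilon-o_n(1))}$ to the expectation.

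All other pairs have $\prod_\ell\vartheta_\ell\le e^{-KR(\epsilon)}$. For independent uniform unit vectors and $y\le\frac12$,
$$\mathbb P(\vartheta\le y)\le\sin^{n-1}(\pi y)\le(\pi y)^{n-1}.$$
By (d), these pairs have probability at most $\exp[-N(R(\epsilon)-\ln\pi-o_n(1))]$. ∎

Put
$$R_j=R(e^{-j}),\qquad j_*=\lceil\lambda/2\rceil,\qquad\Sigma=\sum_{j=1}^{j_*}\frac{R_j}{j^2}.$$

**Proposition 3.** *For every $\eta>0$ there are constants $i$ and $C$ such that, for large $K$, every decoder has $\alpha_c\le(2+\eta)\Sigma+CR_i$.*

*Proof.* We use chaining [16]. The main point is that changing an output at accuracy $e^{-j}$ costs about $j$ nats, and that all scales up to $j$ share one budget $NR_j$.

The claimed bound is $O(\lambda)$, so it suffices to consider $\alpha\le\lambda^2$. Fix a small $\zeta>0$ and an integer $i\ge1/\zeta$ with $\sum_{j>i}e^{1-\zeta j}\le1$.

Apply (b) to each unit, with the vector $\delta$ that attains $R_j$. For large $n$ this gives a set $\mathcal C_j$ of at most $e^{N(R_j+2)}$ machines such that every machine is within $e^{-j}$ of $\mathcal C_j$. Give each member of $\mathcal C_j$ a fixed parent in $\mathcal C_{j-1}$, at distance at most $e^{1-j}$. To any machine $g$ attach a nearest $g_{j_*}\in\mathcal C_{j_*}$ and its ancestors $g_{j_*-1},\dots,g_i$.

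*The coarsest scale.* By Hoeffding's inequality and a union bound, whp every member of $\mathcal C_i$ errs on at least $P/2-N\sqrt{\alpha(R_i+3)/2}$ patterns.

*The intermediate scales.* Let $P_j$ count the patterns for which $j$ is the first index above $i$ at which $g_j$ and $g_{j-1}$ give different outputs. The sum $A_m=\sum_{i<j\le m}jP_j$ depends on $g$ only through $g_m$. For fixed $g_m$,
$$\mathbb E\,e^{(1-\zeta)A_m}\le\Big(1+\sum_{j>i}e^{(1-\zeta)j}e^{1-j}\Big)^P\le2^P.$$
Hence whp $(1-\zeta)A_m\le N(R_m+3+\alpha)$ for all $m$ and all $g$. Summing by parts and using $R_{j_*}\le3j_*$, we obtain
$$\sum_{i<j\le j_*}P_j=\sum_{i<m<j_*}\frac{A_m}{m(m+1)}+\frac{A_{j_*}}{j_*}\le\frac{N(\Sigma+\zeta\alpha+5)}{1-\zeta}.$$

*The finest scale.* We claim that whp no two machines at distance at most $K^{-1/2}$ differ on $13N$ or more patterns. Following [17], draw $P'=N\sqrt K$ further patterns. If an offending pair exists, then by Markov's inequality it differs on at most $13N$ of the new patterns with probability at least $\frac12$.

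By (a), pairs of machines have at most $(e(P+P')/n)^{2N}\le K^{4N}$ disagreement sets on the combined sample. Permute that sample at random. For a set of $t$ points, let $t'=\max(13N,t/2)$. The probability that at least $t'$ of them fall among the first $P$ is at most
$$2^t(P/P')^{t'}\le(4P/P')^{13N}\le K^{-13N/3}.$$
So the claim fails with probability at most $2K^{-N/3}$.

If $g$ stores all the patterns, the three estimates give
$$\frac\alpha2\le\sqrt{\frac{\alpha(R_i+3)}2}+\frac{\Sigma+\zeta\alpha+5}{1-\zeta}+13.$$
The square root is at most $\zeta\alpha+(R_i+3)/(8\zeta)$, and $R_i\ge\ln2$. Taking $\zeta$ small proves the proposition. ∎

We now deduce the upper bounds of both theorems. In (2) we may drop the $o(1)$, by increasing $c$ by an arbitrarily small amount.

For $1\le j\le j_*$, apply Lemma 2 with $\epsilon=e^{-j}$ and $\alpha=Aj^2e^j$, where $A$ is a large constant. These loads are below $K^{2/3}$. Under either hypothesis $S_G(\alpha)<Aj^2=\alpha\epsilon$, and so $R_j\le S_G(\alpha)+\ln\pi$. Therefore
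$$R_j\le\tfrac c4j^2+O(j\ln(j+1))\ \text{ under (2)},\qquad R_j\le Dj+O(\ln(j+1))\ \text{ under (3)}.$$
In both cases $R_i=O(1)$ for fixed $i$.

Under (2), use the first estimate for $j\le U=2\sqrt{\lambda/c}$, and $R_j\le\lambda+j$ beyond. This gives
$$\Sigma\le\frac{cU}4+\frac\lambda U+O(\ln^2\lambda)=\sqrt{c\lambda}+O(\ln^2\lambda).$$
Under (3) we get $\Sigma\le D\ln\lambda+O(1)$. Proposition 3 now yields, respectively,
$$\alpha_c\le(2+o(1))\sqrt{c\ln K}\qquad\text{and}\qquad\alpha_c\le(2D+o(1))\ln\ln K.$$

For the majority decoder no hypothesis is needed. It satisfies $\Delta(\delta,\dots,\delta)=O(\sqrt\delta)$ uniformly in $K$ [18], so $R_j\le2j+O(1)$ and $\alpha_c\le(4+o(1))\ln\ln K$. This rules out the formula $\frac{16}\pi\sqrt{\ln K}$. We do not claim that the bound is sharp for majority.

## IV. Storage Capacity of Hierarchical Decoders

A *hierarchical decoder* is specified by a number $L\le\lambda$ of levels, real numbers $u_1,\dots,u_L\in[1,\lambda/2]$, and powers of two
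$$1=k_0<k_1<\dots<k_L\le K/\lambda^3.$$
Put
$$b_j=\lfloor u_j/\ln2\rfloor,\quad s_j=b_j+\lceil\log_2\lambda\rceil\le\lambda,\quad\nu_j=e^{-u_j}/L,\quad r=\lceil3\log_2K\rceil .$$

We set aside the following *auxiliary* units:

- one sign unit $\tau_0$;
- $r$ address units;
- $T=\lfloor K/\lambda^4\rfloor$ teams of $r$ units each;
- fewer than $k_L$ unused units, chosen so that the number $M$ of remaining *main* units is a multiple of $k_L$.

Thus $K-M=O(K/\lambda^3)$.

Place the main units on a circle and cut it into nested arcs of lengths $k_0,\dots,k_L$. An arc of length $k_j$ is a *$j$-block*. Its *digit* is $0$ if the product of its states is $+1$, and $1$ otherwise.

Distribute the $2^r$ addresses as evenly as possible among the $LM$ pairs $(j,\ell)$ of a level and a main unit. Each pair has probability $(1+O(1/K))/(LM)$. The pair $(j,\ell)$ selects a *window* of $s_j$ consecutive $j$-blocks, starting with the one containing $\ell$. Let $\omega_1,\dots,\omega_{s_j}$ be their digits. The pattern *fires*, and we set $F=1$, if
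$$\sum_i2^{-i}\omega_i<e^{-u_j}.$$
Otherwise $F=0$. Let $F'=1$ if some team has all its states equal to $+1$, and $F'=0$ otherwise. The decoder is
$$f=\tau_0\,(-1)^{F+F'}.$$
It is unbiased because of the factor $\tau_0$.

We record three of its properties. First, let $F_j$ indicate that a pattern has level $j$ and fires. Since $2^{-s_j}\le2e^{-u_j}/\lambda$,
$$\mathbb P(F_j=1)=(1+O(1/\lambda))\,\nu_j .$$
Firing forces the first $b_j$ blocks of the window, called *leading blocks*, to have digit $0$. Its only other condition involves the remaining blocks.

Second, flipping a main unit changes $F_j$ only if that unit lies in a window of level $j$ and one of the two configurations fires. Hence
$$I_\ell(F_j)\le(2+o(1))\,\nu_js_jk_j/M.\tag{5}$$

Third, by (a), for $1\le\alpha\le K$,
$$\operatorname{Ent}(\text{auxiliary states of all }P\text{ patterns}\mid\text{inputs})\le(K-M)\,n\ln(eK^2)=O(N/\lambda^2).\tag{6}$$

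**Proposition 4.** *Let $K$ be large and $1\le\alpha\le\lambda$. A hierarchical decoder has $\alpha_c\ge\alpha$ provided that*
$$\frac{\alpha(s_j+1)\ln2}{2L}+10\ln\lambda\le\ln\frac{k_j}{k_{j-1}}\qquad(1\le j\le L).\tag{7}$$

*Proof.* The weights are built by successive refinement, as in source coding [19], and analysed through a planted ensemble (compare [20]). The teams are ignored until the last step.

*Demands.* Fix the weights of the sign and address units, and condition on their inputs and on the outputs. Each pattern now has an address and a required value of $F$. If that value is $1$, we *demand* that all $s_j$ digits of its window be $0$. Otherwise we demand only that $\omega_1=1$. Meeting the demands gives the required value.

Before conditioning, the required values are fair coins. The mean number of demands on a $j$-block is therefore
$$nk_j\,\frac{\alpha(s_j+1)}{2L}\,(1+O(\lambda^{-3})).$$
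By (7), the middle factor is at most $2\lambda$. So whp every $j$-block receives at most $\beta_jnk_j$ demands, where $\beta_j=\alpha(s_j+1)/(2L)+1$. We assume this from now on.

Let $Y$ be the minimum, over the main weights, of the number of patterns with a violated demand. Changing the inputs of one pattern changes $Y$ by at most one.

*The planted ensemble.* For each main unit put $J_\ell^0=(1,\dots,1)$ and
$$J_\ell^j=J_\ell^{j-1}+\rho_jv_\ell^j,\qquad\rho_j=\frac1{\lambda^7k_{j-1}},$$
with the $v_\ell^j$ independent and uniform on $[-1,1]^n$. All entries stay in $[\frac12,\frac32]$. For $j\ge1$ these vectors are almost surely generic, so (c) applies after normalization.

Given these weights, draw the main inputs independently for each pattern. A pattern of level $j$ is drawn uniformly, conditioned on meeting its demands under $J^j$. Let $Q$ be the resulting law of all the main inputs, and $Q_0$ the uniform law.

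The angle between $J_\ell^j$ and $J_\ell^L$ is $O(\lambda^{-7}/k_j)$. The input of a block subject to a demand has density at most $2$. A pattern of level $j$ therefore violates a demand under $J^L$ with probability at most $2s_jk_j\,O(\lambda^{-7}/k_j)+o_n(1)$. Thus
$$\mathbb E_QY=O(P\lambda^{-6}).\tag{8}$$

*Comparison of the ensembles.* Given $J^{j-1}$, the inputs of level $j$ are independent of those of lower levels, and their law factorizes over the $j$-blocks. By the chain rule and convexity, $\mathrm{KL}(Q\|Q_0)$ is at most the sum of the mean relative entropies of these factors.

Consider a $j$-block $B$ with $m$ demands, and let $\Phi$ be the density of its factor. Given $v^j$, each demand contributes a density $1\pm\prod_{\ell\in B}\tau_\ell$. The relative entropy of the factor is at most $\ln\mathbb E_{Q_0}\Phi^2$, and
$$\mathbb E_{Q_0}\Phi^2=\mathbb E\Big(1+\prod_{\ell\in B}(1-2\delta_\ell)\Big)^m\le2^m\,\mathbb P(\Theta_B\le\lambda)+e^{m(K^{-2}+o_n(1))}.\tag{9}$$
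Here $\delta_\ell$ and $\Theta_B$ compare two independent copies of $J^j$ given $J^{j-1}$. We used $\prod(1-2\vartheta_\ell)\le e^{-2\Theta_B}$.

Given one copy, the event $\vartheta_\ell\le y$ confines the other increment $v_\ell^j$ to a cylinder of length $2\sqrt n$ and radius $5y\sqrt n/\rho_j$. Its probability is at most $(Cy/\rho_j)^{n-1}$ for an absolute constant $C$. By (d) and the inequality of arithmetic and geometric means,
$$\mathbb P(\Theta_B\le\lambda)\le n^{k_j}\big(C\lambda^8k_{j-1}/k_j\big)^{k_j(n-2)}.$$
Condition (7) says that $k_j/k_{j-1}\ge\lambda^{10}2^{\beta_j-1}$. The first term in (9) is therefore at most $1$ for large $n$, and the block contributes at most $1+2m/K^2$.

There are at most $\lambda P$ demands, and the number of blocks does not depend on $n$. Hence $\mathrm{KL}(Q\|Q_0)\le3\lambda P/K^2$ for large $n$.

Marton's inequality [21] states that a law $Q$ and a product law $Q_0$ on $P$ coordinates can be coupled so that they differ, on average, in at most $\sqrt{P\,\mathrm{KL}(Q\|Q_0)/2}$ coordinates. Taking patterns as coordinates and using (8), we get
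$$\mathbb E_{Q_0}Y=O(P\lambda^{-6})=O(N\lambda^{-5}).$$
By the bounded differences inequality, whp $Y=O(N\lambda^{-5})\le T\lfloor n/4\rfloor$.

*Repair.* Choose main weights attaining $Y$. In the spirit of [22], divide the patterns with the wrong value of $F$ among the teams, with at most $n/4$ *targets* per team. This division is independent of the inputs of the teams.

A subspace of dimension $i$ contains at most $2^i$ points of the cube. So up to $n/2$ independent inputs are whp linearly independent, and a generic perceptron can then give them any prescribed signs.

In each team, make the first $r-1$ units positive on its targets, using only the inputs of those targets. Every other pattern makes all these units positive with probability $2^{1-r}\le2K^{-3}$, independently. Whp at most $n/4$ patterns do so. Make the last unit negative on these patterns and positive on the targets. Then $F'=1$ exactly where $F$ was wrong, and all patterns are stored. ∎

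## V. Analysis of $S_G$ in the $K\gg1$ Limit

We now construct the decoder of Theorem 2. Let $\eta=1/\ln\lambda$ and $u_j=(1+\eta)^j\ln^4\lambda$. Let $L$ be the largest index with $u_L\le\lambda/(2D)$, so that $\eta L=(1+o(1))\ln\lambda$. For $j\ge1$, let $k_j$ be the largest power of two not exceeding $e^{Du_j}\lambda^{-D-1}$. Then $k_L\le\sqrt K$ and
$$\ln(k_j/k_{j-1})\ge D\eta(1-\eta)u_j-\ln2\qquad(1\le j\le L).$$

We have $(s_j+1)\ln2=u_j+O(\ln\lambda)$ and $\eta^2u_j\ge\ln^2\lambda$. Hence (7) holds with $\alpha=2D\eta L(1-2\eta)$, and
$$\alpha_c\ge(2D-o(1))\ln\ln K .$$

To check (3), fix $1\le\alpha\le K$ and put $\delta=\alpha^{-D}$. Replace each main unit of the teacher by its approximation from (b). By (4) and (5), this changes an output with probability at most
$$\sum_j3\nu_j\min(1,s_jk_j\delta).$$
Each term is at most $3/(L\alpha\lambda)$. This is clear if $e^{u_j}\ge\alpha\lambda$. Otherwise, since $D\ge1$,
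$$e^{-u_j}s_jk_j\delta\le e^{(D-1)u_j}(\alpha\lambda)^{-D}\le\frac1{\alpha\lambda}.$$

Given the inputs, the outputs are determined by the auxiliary states, the approximating units and the list of changed outputs. Adding their entropies, with (6) for the first, gives
$$S_G(\alpha)\le O(\lambda^{-2})+\ln(2e\alpha^D)+\alpha\,h\Big(\frac3{\alpha\lambda}\Big)=D\ln\alpha+O(1).$$
This completes the proof of Theorem 2. ∎

## VI. Analysis of $e_g$ in the $K\gg1$ Limit

Theorem 1 requires control of the error at every load, for which we need two lemmas. The first is a chain-rule argument in the style of [9]. It allows us to give the student side information of small entropy.

**Lemma 5.** *Let $P'<P$, and let $Z$ be a finite-valued function of the teacher and the $P$ inputs $\xi$. For $P'<\mu\le P$, let $\hat\sigma^\mu$ be a real function of $\xi$, $Z$ and the first $P'$ outputs. Then*
$$\mathcal E(P)\le\max_\mu\tfrac12\mathbb E(\sigma^\mu-\hat\sigma^\mu)^2+\frac{\operatorname{Ent}(Z\mid\xi,\sigma^1,\dots,\sigma^{P'})}{P-P'}.$$

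*Proof.* Let $p_\mu$ be the probability that $\sigma^\mu=1$ given $\xi$ and the earlier outputs. Let $p'_\mu$ be the same probability when $Z$ is also given. Then
$$\mathcal E(P)\le\mathcal E(\mu-1)=2\,\mathbb E\,p'_\mu(1-p'_\mu)+2\,\mathbb E(p'_\mu-p_\mu)^2.$$
The first term is at most $\frac12\mathbb E(\sigma^\mu-\hat\sigma^\mu)^2$. By Pinsker's inequality, the second is at most the mutual information of $Z$ and $\sigma^\mu$ given $\xi$ and the earlier outputs. Average over $\mu$ and apply the chain rule. ∎

The second lemma learns one block by searching a finite cover, as in [23].

**Lemma 6.** *Let $B$ be a block of $k$ units with teacher $J\in\mathcal W^B$. Suppose we are given $\hat J\in\mathcal W^B$ with $\Theta_B(J,\hat J)\le X$, and at least $\beta nk$ independent inputs, each uniform conditioned on the teacher's digit being $0$. Let $x>0$, $p=(1-e^{-2x})/2$ and $0<y\le X$, with $2y<p$. If*
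$$\beta\operatorname{kl}(2y\|p)>\ln(7X/y),$$
*then we can find $\hat J'\in\mathcal W^B$ with $\Theta_B(J,\hat J')\le x$ whp, uniformly in $J$ and $\hat J$.*

*Proof.* Take a maximal subset of $\mathcal W$ that is $y/k$-separated in $\vartheta$, and add the opposite vectors. The *candidates* are the $k$-tuples from this set with $\Theta_B(\cdot,\hat J)\le2X$.

By comparing volumes of caps, at most $2(2i+1)^{n-1}$ points of the set lie within $iy/k$ of $\hat J_\ell$. For a candidate, the integers $i_\ell=\lceil k\vartheta_\ell/y\rceil$ have average at most $2X/y+1$. The number of possible tuples $(i_\ell)$ does not depend on $n$. By the inequality of arithmetic and geometric means, there are at most $(7X/y)^{nk}$ candidates, up to a factor independent of $n$.

Reversing the input of one unit changes both the teacher's digit and a candidate's. Conditioning on the former therefore leaves their disagreement probability equal to $\frac12(1-\prod_\ell(1-2\delta_\ell))$.

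Some candidate has $\Theta_B(\cdot,J)\le y$ and makes nonobtuse angles with the teacher. Whp it errs on at most a fraction $2y$ of the sample. A candidate with $\Theta_B(\cdot,J)>x$ has error probability at least $p-o_n(1)$. By Chernoff's bound and the hypothesis, whp every such candidate errs on more than a fraction $2y$. We choose a candidate with the fewest errors. ∎

### The decoder

Fix $c\ge2\Gamma$ and put
$$\eta=\lambda^{-1/100},\quad U=2\sqrt{\lambda/c},\quad u_j=\eta U+j\eta^2,\quad L=\lfloor(1-\eta)U/\eta^2\rfloor-1.$$
Let $k_j/k_{j-1}$ be the largest power of two not exceeding $\exp[(1-\eta)c\eta^2u_j/2]$. Then
$$\ln k_L\le(1-\eta)\frac c2\int_0^Uu\,du=(1-\eta)\lambda,$$
so these parameters define a hierarchical decoder. Moreover $\eta^3u_j\ge\eta^4U\gg\ln\lambda$. Hence (7) holds with $\alpha=(1-2\eta)c\eta^2L$, and
$$\alpha_c\ge(1-o(1))\,cU=(2-o(1))\sqrt{c\ln K}.$$

It remains to prove (2). Define the loads $a_j=c\eta^2/(2\nu_j)$. We have
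$$a_{j+1}=e^{\eta^2}a_j,\qquad2\sum_{i\ge j}\nu_i\le\frac{c+o(1)}{a_j},\qquad\frac{\nu_{j+1}k_{j+1}}{\nu_jk_j}\ge e^{\lambda^{0.4}}.\tag{10}$$

Since $e_g\le\frac12$, we may assume $1\le\alpha\le K$. We apply Lemma 5 with $P'=aN$ training examples, where $a=(1-\eta)\alpha$. Side information of conditional entropy $o(\eta)N$ then costs only $o(1/\alpha)$.

By (6), we may include in $Z$ the auxiliary states of all $P$ patterns. We may also include any number of bits that does not grow with $n$. The student now knows every address and the value of $F$ on the training set, and only has to predict $F$.

### Learning level by level

*From $a_jN$ examples the student can whp find $\hat J\in\mathcal W^M$ with $\Theta_B(J,\hat J)\le\lambda$ for every $j$-block $B$.*

To see this, condition on the teacher, which whp lies in $\mathcal W^K$, and on the auxiliary states and outputs of the examples. The examples remain independent. The input of a leading block of a firing example is uniform conditioned on its digit being $0$.

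We proceed through the levels $i=1,\dots,j$. Stage $i$ uses only examples of level $i$, so they are independent of the current estimate. For $0$-blocks, any initial estimate satisfies the bound.

At stage $i$, each $i$-block starts with $\Theta_B\le X=\lambda k_i/k_{i-1}$. Whp it is a leading block of at least $\beta nk_i$ firing examples, where
$$\beta=(1-O(1/\lambda))\,a_i\nu_ib_i .$$
Take $x=\lambda$ and $y=1/\lambda$ in Lemma 6. Then $\operatorname{kl}(2y\|p)=\ln2-O(\ln\lambda/\lambda)$, so
$$\beta\operatorname{kl}(2y\|p)\ge\tfrac12c\eta^2u_i-O(1),\qquad\ln(7X/y)\le\tfrac12(1-\eta)c\eta^2u_i+O(\ln\lambda).$$
Since $\eta^3u_i\gg\ln\lambda$, the lemma applies and completes the induction.

### Loads $a<2a_L/\eta$

For a prediction with values $\pm1$, the first term in Lemma 5 is twice the probability of a mistake. If $a<a_1$, we predict $F=0$. By (10), that term is at most $(c+o(1))/a$.

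Otherwise, let $j$ be the largest index with $a_j\le a$, and compute $\hat J$ as above. Include in $Z$ the $M$ signs that orient each $\hat J_\ell$ towards $J_\ell$. Predict with $\hat J$ on the levels below $j$, and predict $F=0$ on the others.

Whp $\sum_\ell\vartheta_\ell\le M\lambda/k_j$. By (4), (5) and (10), the probability of a mistake is at most
$$(1+o(1))\sum_{i\ge j}\nu_i+\frac{3\lambda^2}{k_j}\sum_{i<j}\nu_ik_i+o_n(1)=(1+o(1))\sum_{i\ge j}\nu_i+o_n(1).$$
If $j<L$, then $a<e^{\eta^2}a_j$, and twice this probability is at most $(c+o(1))/a$. If $j=L$, it is $O(\nu_L)=O(\eta/a)$. This proves (2) in the present range.

### Loads $a\ge2a_L/\eta$

At these loads the relevant internal representations have small residual entropy. We can reveal them, which reduces the problem to independent perceptrons. This is a rigorous version, for our decoder, of the single-domain picture of [1,2].

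Put
$$\beta=a\nu_Lb_L,\qquad x=\beta^{-2/3},\qquad t=\beta^{1/12}.$$
Then $\beta\ge c\eta b_L\ge\lambda^{0.48}$, so $\eta\ge\beta^{-1/48}$ and $\lambda\le\beta^3$. Split the training set into three parts, of loads $\eta a/2$, $\eta a/2$ and $(1-\eta)a$.

*A preliminary estimate.* The first part gives $\Theta_B\le\lambda$ on every $L$-block. Apply Lemma 6 to the second part, with $\eta\beta/3$ in place of $\beta$, with $X=\lambda$ and with $y=x/8$. Here $\operatorname{kl}(2y\|p)\ge x/3$, and $\eta\beta x/9\gg\ln(56\lambda/x)$. So whp we obtain $\hat J$ with $\Theta_B\le x$ on every $L$-block.

Include in $Z$ a bit recording whether the teacher lies in $\mathcal W^K$ and this estimate has succeeded. Include also the orientations of the $\hat J_\ell$, and their angles to $J_\ell$ rounded up to positive multiples $\varphi_\ell$ of $x/k_L$. On success, $\sum_{\ell\in B}\varphi_\ell\le5x$.

*Revealing the internal states.* For each firing example of level $L$ in the third part, include in $Z$ the states of all units in its leading blocks. We must bound the conditional entropy of these states. Failure of the preliminary estimate contributes only $N\,o_n(1)$, so assume success.

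Consider one example and one leading block $B$. Put $\hat z_\ell=\hat J_\ell\cdot\xi_\ell$. Call a unit *doubtful* if $|\hat z_\ell|\le t\varphi_\ell$. Call it *misread* if it is not doubtful and $\tau_\ell\ne\operatorname{sign}\hat z_\ell$. Both properties are invariant under $\xi_\ell\to-\xi_\ell$. Given $J$ and $\hat J$, they are therefore independent across units and unaffected by conditioning on the digit.

By (c), for large $n$ a unit is doubtful with probability at most $t\varphi_\ell$. In the Gaussian limit, being misread requires
$$t\varphi_\ell<|\hat z_\ell|\le2\varphi_\ell|g|,$$
where $g$ is a standard normal variable independent of $\hat z_\ell$. For large $n$ this has probability at most $2\varphi_\ell e^{-t^2/8}$.

The set of misread units thus has entropy at most
$$\sum_{\ell\in B}h\big(2\varphi_\ell e^{-t^2/8}\big)\le10x\,e^{-t^2/8}\big(1+\ln(K/x)+t^2/8\big)\le\beta^{-2}.$$
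Given this set and the input, only the states of the $A$ doubtful units are unknown, and the digit fixes their product. They require at most $(A-1)_+\le\binom A2$ bits, and $\mathbb E\binom A2\le\frac12(5tx)^2$.

Each pair of an example and a leading block therefore costs $O(\beta^{-7/6})$. The mean number of pairs is at most $2\beta N$. The total is $O(N\beta^{-1/6})=O(\eta^8N)$, which Lemma 5 allows.

*The perceptron reduction.* Let $E_\ell$ be the set of examples on which the state of the main unit $\ell$ has been revealed. Whp
$$|E_\ell|\ge(1-o(1))\,\beta k_L\,n.$$
From the training data, retain only the sets $E_\ell$ and the vectors $\tau_\ell^\mu\xi_\ell^\mu$ for $\mu\in E_\ell$.

Given the teacher, the states $\tau_\ell^\mu$ are fair signs independent of all the vectors $\tau_\ell^\mu\xi_\ell^\mu$. The sets $E_\ell$ depend only on the states. Given the retained data, the main teacher units are therefore independent, and unit $\ell$ has the posterior of a perceptron trained on $|E_\ell|$ ordinary examples.

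Let $\hat\sigma^\mu$ be the conditional mean of $\sigma^\mu$ given the retained data and the main inputs and auxiliary states of pattern $\mu$. Then $\frac12\mathbb E(\sigma^\mu-\hat\sigma^\mu)^2$ is the probability that redrawing the main units from these posteriors changes the output.

By (5) and (10), the influences of the main units on $f$ sum to at most $(2+o(1))\nu_Ls_Lk_L$. Combining this with (4) and (e), and using $s_L/b_L\to1$, we find
$$\limsup_n\tfrac12\mathbb E(\sigma^\mu-\hat\sigma^\mu)^2\le(2+o(1))\,\nu_Ls_Lk_L\,\frac{\Gamma+o(1)}{\beta k_L}=\frac{2\Gamma+o(1)}{a}.$$
Since $c\ge2\Gamma$ and $a=(1-\eta)\alpha$, Lemma 5 gives (2) in this range too. This completes the proof of Theorem 1. ∎

## VII. Conclusion

The separation between storage and Bayesian generalization proposed in [1] does occur in tree machines, and its largest size is now known to leading order. For loads up to $K$, an error $(c+o(1))/\alpha$ with $c\ge2\Gamma$ allows a capacity $2\sqrt{c\ln K}$ and no more. An entropy $D\ln\alpha+O(1)$ with $D\ge1$ allows $2D\ln\ln K$ and no more. The two laws differ because an unpredictable exception of probability $\nu$ adds about $2\nu$ to the error but about $\nu\ln(1/\nu)$ to the information gained per example.

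For $c<2\Gamma$ the upper bound of Theorem 1 holds, but we have not shown that its constant is attained. Our extremal decoders are not monotone, the arguments give no efficient algorithms, and the asymptotics require very large $K$. It would be interesting to know whether monotone decoders can reach either bound.
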